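\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\XX}{\mathbb X}
\newcommand{\eX}{\mathbf X}
\newcommand{\eb}{\bm\beta}
\newcommand{\bb}{\mathbf b}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tv}{\widetilde v}
\newcommand{\tr}{\widetilde r}
\newcommand{\hc}{\widehat c}
\newcommand{\hz}{\widehat z}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.} }
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}
\title{\bf Uniqueness threshold and number of smoothed expectile empirical likelihood estimators in a high-dimensional model with possibly missing responses}
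\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smoothed expectile maximum empirical likelihood estimator of a linear model replaces the indicator in the expectile estimating function by a kernel distribution function with radius $h$. We determine how many such estimators a sample has. For the Epanechnikov kernel, there is exactly one on every full-rank data set if and only if the expectile index satisfies $|2\tau-1|\le 1/\sqrt2$. For other indices, a sharp transition occurs in the ratio of the number $p$ of variables to the number $N$ of complete cases. Below an explicit threshold, smaller than one, the estimator is unique with probability tending to one. Above it, there are $3^{M+o_\PP(Nh)}$ estimators when $h\to0$ and $Nh\to\infty$, where $M$ is of order $Nh$ and counts the ordinary expectile residuals in an explicit interval. When $Nh$ is bounded there are exactly $3^M$ estimators with probability tending to one, and $M$ is asymptotically mixed Poisson. The design need not be Gaussian and the responses may be missing at random.
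\end{abstract}

\section{Introduction}
The empirical likelihood (EL) method of \cite{Owen} and \cite{QL} builds an estimator and a test statistic from an estimating function. For linear models with asymmetric errors and missing responses, \cite{Ciu} applies it to the expectile estimating function of \cite{NP}, after replacing the indicator in that function by a kernel distribution function with radius $h$. The resulting smoothed expectile maximum empirical likelihood (MEL) estimator also supplies the weights of an adaptive LASSO penalty, and is then used with a number $p$ of variables close to the sample size $n$. Remark 3.1 of that paper notes that uniqueness requires $p<n$. We ask whether this is enough and, when it is not, how many estimators there are.

The question comes from the way in which the expectile function is smoothed. For quantiles, smoothing the indicator in the estimating function keeps that function monotone, see \cite{Whang} and \cite{KS}. Convolution smoothing of the loss also does so, see \cite{FGH} and \cite{HPTZ}, unlike the smoothing of \cite{Hor}. For expectiles the indicator is multiplied by the residual, and the smoothed product can decrease on an interval. The length of this interval is of order $h$, but the negative slope does not depend on $h$.

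Let us recall what is known about multiple roots. In fixed dimension, the subject is surveyed by \cite{SWY}. \cite{Reeds} proves a Poisson limit for the number of false maxima of the Cauchy location likelihood. \cite{LC} stress that EL cannot choose between roots, and give conditions under which its global maximizers are consistent. For non-convex risks in growing dimension, \cite{MBM} match the empirical and population critical points when $n$ is at least of order $p\log p$. When $p$ is proportional to $n$ and the design is Gaussian, \cite{MBAB}, \cite{AMS} and \cite{MBB} study the expected number of critical points or local minima by the Kac--Rice formula, while \cite{Vil} characterize the global minimum under a stability condition. \cite{MS} give sufficient conditions for the local minimizers to share the same asymptotic behavior. They expect uniqueness under these conditions and conjecture the location of the transition. To our knowledge, these works establish neither a sharp threshold for exact uniqueness nor the typical, as opposed to expected, number of roots beyond it.

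We obtain both for the smoothed expectile MEL estimator, without assuming a Gaussian design. The threshold and the leading term of the logarithm of the number of estimators can be calculated from one ordinary expectile fit. Our method uses the fact that $h\to0$, and we make no claim about fixed non-convex losses such as Tukey's.

Section \ref{s2} gives the model and the assumptions. Section \ref{s3} deals with uniqueness and Section \ref{s4} counts the estimators. Section \ref{s5} calculates the limits for a Gaussian model. All proofs are in Section \ref{s6}.

\section{Notations, model and suppositions}\label{s2}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $x_+$, $x_-$ for the positive and negative parts of $x$. For an index set $J$, the subvector (or the submatrix of rows) indexed by $J$ carries the subscript $J$. Scalar functions act on vectors coordinatewise, and $C$ is a generic positive constant.

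Consider the model
\[
Y_i=\eX_i^\top\eb^0+\varepsilon_i,\qquad i=1,\dots,n,\qquad \eb^0\in\R^p,
\]
where $p$ may depend on $n$. Let $\delta_i=1$ if $Y_i$ is observed and $\delta_i=0$ otherwise. There are $N=\sum_i\delta_i$ complete cases, which we number $1,\dots,N$. Their design matrix is $\XX\in\R^{N\times p}$.

Let $\tau\in(0,1)$ be fixed and let $K$ be a kernel with distribution function $G$. Put
\[
w(v)=\tau+(1-2\tau)\ind_{v<0},\qquad \psi(v)=w(v)v,\qquad \phi(v)=\big(\tau+(1-2\tau)G(-v)\big)v .
\]
The estimating functions and the empirical log-likelihood ratio of \cite{Ciu} are
\[
\widehat{\mathbf g}_i(\eb)=\delta_i\,h\,\phi\Big(\frac{Y_i-\eX_i^\top\eb}{h}\Big)\eX_i,
\]
\[
\widehat{\mathcal R}_n(\eb)=-2\sup\Big\{\sum_{i=1}^n\log(np_i);\ p_i\ge0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_i\widehat{\mathbf g}_i(\eb)=\mathbf 0\Big\}.
\]
A smoothed expectile MEL estimator is a global minimizer of $\widehat{\mathcal R}_n$. This function is nonnegative, and it vanishes exactly when
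\begin{equation}\label{root}
\sum_{i=1}^N\phi\Big(\frac{Y_i-\eX_i^\top\eb}{h}\Big)\eX_i=\mathbf 0 .
\end{equation}
If $\XX$ has rank $p$, then (\ref{root}) has a solution, because $\int_0^v\phi\ge\min(\tau,1-\tau)v^2/2$ makes it the first-order condition of a coercive function. So the MEL estimators are exactly the roots of (\ref{root}). We denote their number by $\cN_n\in\{1,2,\dots,\infty\}$.

We make the following assumptions. Their constants do not depend on $n$.
\begin{description}
\item[(A1)] The $(\eX_i,\varepsilon_i,\delta_i)$ are i.i.d.\ before renumbering, $\varepsilon$ is independent of $(\eX,\delta)$, and $\pi_n\equiv\PP[\delta=1]\ge\pi_0>0$. The error has finite variance and a fixed, positive, uniformly continuous density $f$.
\item[(A2)] $\eX=\bm\Gamma\bm\xi$ for an invertible deterministic matrix $\bm\Gamma$. The coordinates of $\bm\xi$ are independent and centered, with variance one, uniformly bounded sub-Gaussian norms and uniformly bounded densities. The first coordinate may instead be the constant $1$.
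\item[(A3)] $\limsup_n p/(n\pi_n)<1$, and the deterministic radius $h=h_n>0$ tends to $0$.
\item[(A4)] $K$ is an even continuous density on $\R$, zero outside $[-1,1]$ and of class $C^1$ on $(0,1)$. For some $v_K\in(0,1)$, the function $v^2K(v)$ is strictly increasing on $[0,v_K]$ and strictly decreasing on $[v_K,1]$.
\end{description}
In (A1), the probability of observing the response may be any function of $\eX$. No centering of $\varepsilon$ is needed, and $f$ is necessarily bounded. Assumption (A2) replaces the bound on $\|\eX\|$ of \cite{Ciu}, which is not suited to $p$ of order $n$. Assumption (A4) holds for $K(v)\propto(1-v^2)_+^j$, $j\ge1$, hence for the Epanechnikov and quartic kernels.

Changing $(Y,\eb,\tau)$ into $(-Y,-\eb,1-\tau)$ preserves (\ref{root}). We therefore suppose from now on that $\tau\le1/2$.

\section{Uniqueness of the smoothed expectile MEL estimator}\label{s3}
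Let $\chi(v)=vK(v)-G(-v)$, so that $\phi'=\tau-(1-2\tau)\chi$. We have $\chi\le0$ outside $(0,1)$, $\chi(1)=0$, and $\chi'(v)=(v^2K(v))'/v$ on $(0,1)$. Thus $\chi$ increases strictly on $[0,v_K]$ up to its maximum $\chi_K=\chi(v_K)>0$, and decreases strictly on $[v_K,1]$. Define
\[
m\equiv-\min_{v\in\R}\phi'(v)=(1-2\tau)\chi_K-\tau .
\]
The first result is elementary and deterministic.

\begin{theorem}\label{th1}
Under (A4), the MEL estimator is unique for every data set with $\operatorname{rank}\XX=p$ if and only if $m\le0$, that is, $|2\tau-1|\le(1+2\chi_K)^{-1}$.
\end{theorem}

For the Epanechnikov kernel, $\chi(v)=3v/2-v^3-1/2$ on $[0,1]$ and $\chi_K=(\sqrt2-1)/2$. The condition becomes $|2\tau-1|\le1/\sqrt2$. It holds for the index $0.57$ of the application in \cite{Ciu}, and fails for usual tail indices such as $0.1$, $0.05$ or $0.95$. In the rest of the paper we suppose that $m>0$.

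Let $\widetilde\eb$ be the ordinary expectile estimator on the complete cases. Its residuals $\tr_i=Y_i-\eX_i^\top\widetilde\eb$ satisfy $\sum_{i\le N}\psi(\tr_i)\eX_i=\mathbf 0$. Let $\widehat\rho$ be the proportion of nonnegative residuals and set
\[
\widehat\gamma\equiv\widehat\rho\,\frac{\tau}{\tau+m}+(1-\widehat\rho)\,\frac{1-\tau}{1-\tau+m}<1 .
\]
The next theorem shows that $\widehat\gamma$ is the exact uniqueness threshold for $p/N$.

\begin{theorem}\label{th2}
Under (A1)--(A4), we have for every $\nu>0$:\\
(i) $\PP[\cN_n\ne1,\ p/N\le\widehat\gamma-\nu]\to0$.\\
(ii) If $nh\to\infty$, then $\PP[\cN_n\le j,\ p/N\ge\widehat\gamma+\nu]\to0$ for every integer $j$.
\end{theorem}

In particular, the estimator is unique with probability tending to one when $p=o(n)$, whatever the rate at which $h$ tends to zero. Claim (ii) covers all radii with $n^{1/3}h\to\infty$, which are those considered by \cite{Ciu}.

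\section{Number of smoothed expectile MEL estimators}\label{s4}
Put $w_i=w(\tr_i)$. Define $\hc>0$ and $\hz_1,\dots,\hz_N$ by
\begin{equation}\label{chat}
\frac1N\sum_{i=1}^N\frac{\hc\,w_i}{1+\hc\,w_i}=\frac pN,\qquad \hz_i=\frac{(1+\hc\,w_i)\tr_i}{h}.
\end{equation}
Then $p/N>\widehat\gamma$ is equivalent to $\hc\,m>1$. The first equation in (\ref{chat}) is an empirical form of the one found by \cite{EK} and \cite{DM} for convex M-estimation.

For $c\ge0$, let $T_c(v)=v+c\phi(v)$. If $cm>1$, then $T_c'$ has two zeros $a_c<b_c$, both in $(0,1)$, and $T_c$ is successively increasing, decreasing and increasing. If $cm\le1$, put $a_c=b_c=v_K$. The functions
\[
u_-(c)=T_c(b_c),\qquad u_+(c)=T_c(a_c),\qquad \omega(c)=u_+(c)-u_-(c)=\int_0^1\big(1+c\phi'(v)\big)_-\,dv
\]
are continuous, and $0<u_-(c)\le u_+(c)<1+c$. The equation $T_c(v)=u$ has three solutions exactly when $u_-(c)<u<u_+(c)$. Finally, with $\mu$ the law of $\eX$ given $\delta=1$, set
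\[
M_n\equiv\#\{i\le N;\ u_-(\hc)<\hz_i<u_+(\hc)\},
\]
\[
f_n\equiv\int f\big(\mathbf x^\top(\widetilde\eb-\eb^0)\big)\,\mu(d\mathbf x),\qquad \Lambda_n\equiv Nh\,f_n\,\omega(\hc).
\]
Here $f_n$ is the density at zero of the prediction error for a new complete case. We will see that $f_n$ and $1/f_n$ are $O_\PP(1)$. The following theorem is the main result.

\begin{theorem}\label{th3}
Suppose that (A1)--(A4) hold.\\
(i) If $nh\to\infty$, then
\[
\log\cN_n=M_n\log3+o_\PP(Nh),\qquad M_n=\Lambda_n+o_\PP(Nh).
\]
(ii) If $nh$ is bounded, then $\PP[\cN_n=3^{M_n}]\to1$ and, for every integer $j\ge0$,
\[
\PP[\cN_n=3^j]-\EE\big[e^{-\Lambda_n}\Lambda_n^j/j!\big]\to0 .
\]
\end{theorem}

For the radius $h=n^{-1/4}$ used in the simulations of \cite{Ciu}, the logarithm of the number of estimators is thus of order $n^{3/4}$ above the threshold. If $nh\to0$, uniqueness holds with probability tending to one in the whole range (A3).

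\begin{remark}\rm
The theorem says that the roots can be counted as if each scaled residual solved its own equation $T_{\hc}(v)=\hz_i$. Monotonicity of such a map is among the hypotheses of \cite{Vil} and \cite{MS}, and above the threshold we work where it fails. The picture of weakly coupled units with several equilibria is classical, see \cite{McS}, who continue equilibria by the implicit function theorem. Here we control the interaction only in Euclidean norm, so it may create or destroy solutions of individual equations. We handle this by a discrete variational problem for the lower bound. For the upper bound we use the area formula, as in the Kac--Rice method, but only on the few nearly degenerate coordinates.
\end{remark}

The proof also locates the estimators. Let $d_n$ be the supremum of $N^{-1/2}\|\XX(\eb-\eb')\|$ over all pairs $\eb,\eb'$ of MEL estimators.

\begin{corollary}\label{cor}
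Suppose that (A1)--(A4) hold and $nh\to\infty$. Then $d_n=O_\PP(h^{3/2})$, and for every $\nu>0$,
\[
\lim_{x\downarrow0}\limsup_n\PP\big[d_n\le xh^{3/2},\ p/N\ge\widehat\gamma+\nu\big]=0.
\]
\end{corollary}

So the estimators are close to one another. However, above the threshold their spread is of larger order than $n^{-1/2}$ precisely when $n^{1/3}h\to\infty$.

\section{Application to a Gaussian model}\label{s5}
In the Gaussian case the random quantities above have explicit limits. Let $Z$ be standard normal, with density $f_Z$. For $c>0$ put
\[
\Psi_c(x)=\frac{c\,w(x)\,x}{1+c\,w(x)},\qquad H(c)=\min_{t\in\R}\EE\big[(Z-t)\Psi_c(Z-t)\big],
\]
and let $t_c$ be the unique minimizer. The function $H$ is an increasing bijection of $(0,\infty)$ onto $(0,1)$. Define
\begin{equation}\label{gstar}
\gamma_*\equiv H(1/m)=\min_{t\in\R}\Big\{\frac{\tau}{\tau+m}\EE(Z-t)_+^2+\frac{1-\tau}{1-\tau+m}\EE(Z-t)_-^2\Big\}.
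\end{equation}

\begin{theorem}\label{th4}
In addition to (A1)--(A4), suppose that $\xi_1=1$, the other $\xi_j$ are normal, $\varepsilon$ is normal with variance $\sigma^2$, $\delta$ is independent of $\eX$, and $p/(n\pi_n)\to\gamma\in(0,1)$. With $c=H^{-1}(\gamma)$, let
\[
\lambda(\gamma)=\frac{\omega(c)f_Z(t_c)}{\sigma}\Big(1-\frac1\gamma\EE\big[\Psi_c(Z-t_c)^2\big]\Big)^{1/2}.
\]
Then $\lambda(\gamma)>0$ if and only if $\gamma>\gamma_*$, and:\\
(i) if $\gamma<\gamma_*$, then $\PP[\cN_n=1]\to1$;\\
(ii) if $nh\to\infty$, then $(Nh)^{-1}\log\cN_n\to\lambda(\gamma)\log3$ in probability;\\
(iii) if $n\pi_nh\to\ell<\infty$, then $\log_3\cN_n$ converges in law to a Poisson variable with mean $\ell\lambda(\gamma)$.
\end{theorem}

The threshold $\gamma_*$ depends only on $\tau$ and $K$. Table \ref{tab} shows that it can be far below one.

\begin{table}[h]
\centering
\caption{Rounded values of (\ref{gstar}) for the Epanechnikov kernel.}\label{tab}
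\begin{tabular}{|c|cccc|}\hline
$\tau$ or $1-\tau$ & 0.10 & 0.05 & 0.02 & 0.01\\\hline
$\gamma_*$ & 0.75 & 0.46 & 0.25 & 0.16\\\hline
\end{tabular}
\end{table}

\section{Proofs}\label{s6}
Subsection \ref{s61} counts the roots under a deterministic decoupling condition. Subsection \ref{s62} verifies this condition and studies the small expectile residuals. Subsection \ref{s63} deduces the stated results. We will often use that $\phi$ is Lipschitz and that
\begin{equation}\label{basic}
\tau v^2\le v\phi(v)\le(1-\tau)v^2,\quad |\phi(v)-\psi(v)|\le\ind_{|v|<1},\quad (v-v')\big(\psi(v)-\psi(v')\big)\ge\tau(v-v')^2 .
\end{equation}

\subsection{Deterministic lemmas}\label{s61}
Fix $\bar c>0$, $c\in[0,\bar c]$ and $\kappa\in(0,1)$. In this subsection, generic constants $C_0$ depend only on $(\tau,K,\bar c)$. Constants $C$, and the meaning of ``$\eta$ small'', may also depend on $(c,\kappa)$, but on nothing else. We omit $c$ from $T_c,a_c,b_c,u_\pm(c)$.

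The data are $\XX$, a response vector $y\in\R^N$ and $h>0$, and $\cN$ is the number of roots. Let $\cL$ be the column space of $\XX$, $W=\operatorname{diag}(w_i)$, $\tv=\tr/h$ and $z=(I+cW)\tv$. For $J\subset\{1,\dots,N\}$ put
\[
\langle J\rangle=\sum_{i\in J}(1+\tv_i^2),\qquad A_J=\sum_{i\notin J}w_i\eX_i\eX_i^\top .
\]
Given $k\ge1$ and $\eta\in(0,1/2]$, we call $J$ \emph{light} if $\langle J\rangle\le k/\eta$. Condition $D(c,\eta,k)$ requires $A_J$ to be invertible for all light $J$, and
\begin{equation}\label{D}
\sum_{i=1}^N\frac1{1+\tv_i^2}\le k,\qquad \big\|\XX_JA_J^{-1}\XX_J^\top-cI\big\|\le\eta\quad\text{for all light }J .
\end{equation}
We assume $D(c,\eta,k)$ in the four lemmas below. The first inequality gives $\#\{i;|\tv_i|\le R\}\le(1+R^2)k$ for all $R$. Hence $J_0=\{i;|\tv_i|\le2(c+3)\}$ satisfies $\langle J_0\rangle\le C_0k$.

A \emph{state} is a pair $(v,s)\in(\tv+\cL)\times\cL^\perp$. Its \emph{defect} is $d=s-Wv$ and its \emph{field} is $u=v+cs$. Since $A_\emptyset$ is invertible, each $d\in\R^N$ is the defect of exactly one state. The state with $d=0$ is $(\tv,W\tv)$, and its field is $z$. Through $v=(y-\XX\eb)/h$, the roots of (\ref{root}) correspond bijectively to the states with $s=\phi(v)$. We also call such a $v$ a root.

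\begin{lemma}\label{L1}
Let $J$ be light.\\
(i) $\|x_J\|\le C_0\|x_{J^c}\|$ for all $x\in\cL$.\\
(ii) If the defects of two states agree outside $J$, then
\[
\|(u-u')_J\|\le\eta\|(s-s')_J\|\le2\eta\|d-d'\|,\qquad \|v-v'\|+\|u-u'\|\le C_0\|(s-s')_J\| .
\]
\end{lemma}

\pf{Lemma \ref{L1}} Let $P=\XX_JA_J^{-1}\XX_J^\top$. For $x=\XX\bb$ we have $\|x_J\|^2\le\|P\|\,\bb^\top A_J\bb\le(c+1)\|x_{J^c}\|^2$, which is (i).

For (ii), put $x=v-v'=\XX\bb$ and $q=s-s'$. Since $q_i=w_ix_i$ outside $J$, the equation $\XX^\top q=0$ reads $A_J\bb=-\XX_J^\top q_J$. Thus $x_J=-Pq_J$ and $(u-u')_J=(cI-P)q_J$, which gives the first inequality. The second follows from $(d-d')_J=((I+cW)q)_J-(W(u-u'))_J$. The last follows from $\tau\|x_{J^c}\|^2\le\bb^\top A_J\bb=q_J^\top Pq_J$ and $\|q_{J^c}\|\le\|x_{J^c}\|$.\fin

For any $v\in\R^N$, let $J(v)=J_0\cup\{i;|v_i-\tv_i|\ge|\tv_i|/2\}$. Outside $J(v)$, the number $v_i$ has the sign of $\tv_i$ and $|v_i|>c+3$, so $\phi(v_i)=w_iv_i$. Moreover,
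\begin{equation}\label{Jv}
\langle J(v)\rangle\le C_0k+8\|v-\tv\|^2 .
\end{equation}

\begin{lemma}\label{L2}
Every root satisfies $\|v-\tv\|^2+\langle J(v)\rangle\le C_0k$. For $\eta$ small, its field satisfies $\|(u-z)_{J(v)}\|^2\le C_0\eta^2k$. If $cm<1$ and $\eta$ is small, then $\cN=1$.
\end{lemma}

\pf{Lemma \ref{L2}} The vector $x=v-\tv$ is orthogonal to $\phi(v)-\psi(\tv)$. By (\ref{basic}) and the Cauchy--Schwarz inequality, for every $R>1$,
\[
\tau^2\|x\|^2\le\#\{i;|v_i|<1\}\le(1+R^2)k+\|x\|^2/(R-1)^2 .
\]
Taking $R=1+2/\tau$ and using (\ref{Jv}) proves the first claim. The defect is supported in $J(v)$, and $\|d\|\le\|v_{J(v)}\|\le\|\tv_{J(v)}\|+\|x\|\le C_0\sqrt k$. Comparison with the state of zero defect in Lemma \ref{L1} gives the second claim.

If $cm<1$, then $T'\ge1-cm>0$. For two roots and $J=J(v)\cup J(v')$, we get $\|(s-s')_J\|\le C\|(u-u')_J\|\le C\eta\|(s-s')_J\|$. So $(s-s')_J=0$, and $v=v'$ by Lemma \ref{L1}.\fin

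Suppose from now on that $cm\ge1$. Give a real number $x\notin\{a,b\}$ the \emph{label} $1$, $2$ or $3$ according as $x<a$, $a<x<b$ or $x>b$. Define
\begin{gather*}
M^-=\#\{i;\ u_-+4\kappa<z_i<u_+-4\kappa\},\qquad M^+=\#\{i;\ u_--\kappa\le z_i\le u_++\kappa\},\\
M^0=\#\{i;\ \operatorname{dist}(z_i,\{u_-,u_+\})\le2\kappa\}.
\end{gather*}
All indices counted here belong to $J_0$.

\begin{lemma}\label{L3}
For $\eta$ small, $\log\cN\ge M^-\log3-C\sqrt\eta\,k$. Moreover, there are roots $v,v'$ with $\|v-v'\|^2\ge(b-a)^2(M^--C\eta k)$.
\end{lemma}

\pf{Lemma \ref{L3}} We may suppose that $M^->0$, so that $u_+-u_->8\kappa$.

\underline{Step I. Three branches.} Let $D_1=(-\infty,u_+-\kappa]$, $D_2=[u_-+\kappa,u_+-\kappa]$ and $D_3=[u_-+\kappa,\infty)$. For $u\in D_j$, let $V_j(u)$ be the solution of $T(v)=u$ with label $j$, and put
\[
S_j(u)=\phi(V_j(u))=(u-V_j(u))/c.
\]
Extend $S_1,S_2,S_3$ to $\R$ by keeping $S_1-S_2$ and $S_2-S_3$ constant on each of $(-\infty,u_-+\kappa]$ and $[u_+-\kappa,\infty)$. The $S_j$ are then Lipschitz, and
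\begin{equation}\label{gap}
C^{-1}\le S_1-S_2\le C,\qquad C^{-1}\le S_2-S_3\le C .
\end{equation}
The function $w(u)u/(1+cw(u))$ equals $S_1(u)$ for $u\le-c-1$ and $S_3(u)$ for $u\ge c+1$. So it differs from each $S_j$ by a bounded function.

\underline{Step II. A state for each pattern.} Let $t^0_i=1$ if $\tv_i<0$ and $t^0_i=3$ otherwise. Let $\mathcal T$ be the set of $t\in\{1,2,3\}^N$ with $\langle\{i;t_i\ne t_i^0\}\rangle\le k\eta^{-1/2}$. For $t\in\mathcal T$ we seek a state with $s_i=S_{t_i}(u_i)$ for all $i$. This is equivalent to
\[
d_i=E_i(u_i),\qquad\text{where }E_i(x)=(1+cw_i)S_{t_i}(x)-w_ix .
\]
The $E_i$ are $C$-Lipschitz and $|E_i(z_i)|\le C$. Also, $E_i(u_i)=0$ outside the set
\[
J(t,u)=J_0\cup\{i;t_i\ne t_i^0\}\cup\{i;|u_i-z_i|\ge|z_i|/2\},
\]
which satisfies
\begin{equation}\label{Jt}
\langle J(t,u)\rangle\le Ck\eta^{-1/2}+8\|(u-z)_{J(t,u)}\|^2 .
\end{equation}
Consider the closed set $\mathcal B=\{d;\ \|d\|^2\le k\eta^{-2/3},\ \langle\operatorname{supp}d\rangle\le k/(4\eta)\}$. For $d\in\mathcal B$ with field $u$, put $\mathcal E(d)=(E_i(u_i))_{i\le N}$ and $J=J(t,u)$.

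By Lemma \ref{L1}, $\|u-z\|^2\le Ck\eta^{-2/3}$, so $\langle J\rangle\le k/(4\eta)$ by (\ref{Jt}). A second application of that lemma, on the light set $J\cup\operatorname{supp}d$, gives
\begin{equation}\label{close}
\|(u-z)_J\|^2\le4\eta^{4/3}k\le\eta k .
\end{equation}
Now (\ref{Jt}) gives $\langle J\rangle\le Ck\eta^{-1/2}$, whence $\|\mathcal E(d)\|^2\le Ck\eta^{-1/2}$. Thus $\mathcal E$ maps $\mathcal B$ into itself. For $d,d'\in\mathcal B$, the union of the supports of $d,d',\mathcal E(d),\mathcal E(d')$ is light, so $\|\mathcal E(d)-\mathcal E(d')\|\le C\eta\|d-d'\|$. Therefore $\mathcal E$ has a unique fixed point in $\mathcal B$. Denote its state by $(v^t,s^t)$ and its field by $u^t$, and put $J^t=J(t,u^t)$. This state is a root provided that $u^t_i\in D_{t_i}$ for all $i$.

\underline{Step III. A potential on patterns.} Let $\mathcal I$ be the set counted by $M^-$. Fix a target $\sigma\in\{1,2,3\}^{\mathcal I}$, and put $\sigma_i=2$ outside $\mathcal I$. Define
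\[
(\theta_i,\theta_i')=\begin{cases}(u_+-2\kappa,\ u_+-2\kappa)&\text{if }\sigma_i=1,\\ (u_-+2\kappa,\ u_+-2\kappa)&\text{if }\sigma_i=2,\\ (u_-+2\kappa,\ u_-+2\kappa)&\text{if }\sigma_i=3.\end{cases}
\]
Choose primitives $F_{i,j}$ of $S_j$ such that $F_{i,1}(\theta_i)=F_{i,2}(\theta_i)$ and $F_{i,2}(\theta_i')=F_{i,3}(\theta_i')$. Set
\[
\Phi(t)=\sum_{i=1}^NF_{i,t_i}(u^t_i)-\frac c2\|s^t\|^2,\qquad t\in\mathcal T .
\]
Let $t,t'\in\mathcal T$ differ only at $i$. Write $(v,s)$, $(v',s')$ for their states and $J=J^t\cup J^{t'}$, a light set containing $i$. By (\ref{gap}), $\|(s-s')_J\|\le C+C\|(u-u')_J\|$. Lemma \ref{L1} then gives $\|(u-u')_J\|\le C\eta$. Since $s+s'$ is orthogonal to $v'-v=(u'-u)-c(s'-s)$,
\[
\Phi(t')-\Phi(t)=\sum_{j=1}^N\Big\{F_{j,t_j'}(u_j')-F_{j,t_j}(u_j)-\frac{s_j+s_j'}2(u_j'-u_j)\Big\}.
\]
For $j\ne i$, the summand is the error of the trapezoidal rule for $S_{t_j}$. It vanishes if $j\notin J$, since $S_{t_j}$ is then linear between $u_j$ and $u_j'$. It is at most $C(u_j'-u_j)^2$ in absolute value otherwise. By (\ref{gap}), the summand $j=i$ equals $F_{i,t_i'}(u_i)-F_{i,t_i}(u_i)$ up to $C|u_i'-u_i|$. Hence
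\begin{equation}\label{flip}
\big|\Phi(t')-\Phi(t)-F_{i,t_i'}(u_i)+F_{i,t_i}(u_i)\big|\le C\eta .
\end{equation}

\underline{Step IV. A minimizer gives a root.} Let $t$ minimize $\Phi$ on $\mathcal T$, and let $u=u^t$. Resetting $t_i$ to $t_i^0$ never leaves $\mathcal T$. Suppose that $i\notin J_0$ and $|u_i-z_i|<|z_i|/2$. Then $u_i<\theta_i-1$ if $t^0_i=1$, and $u_i>\theta_i'+1$ if $t_i^0=3$. By (\ref{gap}), $F_{i,t_i^0}(u_i)$ is smaller than the other two values by at least $C^{-1}$, so (\ref{flip}) forces $t_i=t_i^0$. It follows from (\ref{close}) that $\langle J^t\rangle\le C_0k+8\eta k$. Therefore every change of $t$ at one index of $J^t$ stays in $\mathcal T$.

For $i\in J^t$ and $\eta$ small, (\ref{gap}) and (\ref{flip}) now give
\begin{equation}\label{valid}
t_i=1\Rightarrow u_i\le\theta_i+\kappa,\qquad t_i=2\Rightarrow\theta_i-\kappa\le u_i\le\theta_i'+\kappa,\qquad t_i=3\Rightarrow u_i\ge\theta_i'-\kappa .
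\end{equation}
So $u_i\in D_{t_i}$ for $i\in J^t$. This also holds outside $J^t$, by the definition of that set. Thus $v^t$ is a root whose labels are $t$.

If $i\in\mathcal I$ and $|u_i-z_i|<\kappa$, then $u_-+3\kappa<u_i<u_+-3\kappa$, and (\ref{valid}) forces $t_i=\sigma_i$. By (\ref{close}), at most $q=\eta k/\kappa^2$ indices of $\mathcal I$ are exceptions. Since $M^-\le C_0k$, a given root can come from at most
\[
\sum_{j\le q}\binom{M^-}{j}2^j\le\eta^{-q}(1+2\eta)^{M^-}\le\exp(C\sqrt\eta\,k)
\]
targets. This proves the first claim. The targets identically equal to $1$ and to $3$ on $\mathcal I$ give the second.\fin

For the upper bound, define the set of nearly degenerate coordinates of a root by
\[
B(v)=\{i;\ \operatorname{dist}(T(v_i),\{u_-,u_+\})\le\kappa\}.
\]
Let $\cN_B(y)$ be the number of roots with $B(v)=B$. This is a Borel function of the data, since each set $\{\cN_B\ge j\}$ is a projection of a $\sigma$-compact set.

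\begin{lemma}\label{L4}
Let $\eta$ be small.\\
(i) Every root satisfies $|B(v)|\le M^0+C\eta k$.\\
(ii) Fix $\XX$, $h$, a set $B$ and an integer $M$. Let $\mathcal G$ be the set of $y$ for which $D(c,\eta,k)$ holds and $M^+=M$. Then, for every value of $y_{B^c}$,
\[
\int_{\R^B}\ind_{\mathcal G}(y)\,\cN_B(y)\,dy_B\le3^M\exp(C\eta k)\,(C_0h)^{|B|}.
\]
For $B=\emptyset$, the integral is omitted.
\end{lemma}

\pf{Lemma \ref{L4}} We have $B(v)\subset J(v)$, so (i) follows from Lemma \ref{L2}.

For (ii), let $\mathcal S$ be the set of pairs $(y,v)$ such that $y\in\mathcal G$ has the prescribed $y_{B^c}$ and $v$ is a root for $y$ with $B(v)=B$. Suppose that $\mathcal S$ is nonempty and fix $(y^0,v^0)\in\mathcal S$. From now on, $\tv$, $z$, $W$, states and light sets refer to $y^0$. In particular, $\langle B\rangle\le\langle J(v^0)\rangle\le C_0k$.

\underline{Step I. Localization.} For $(y,v)\in\mathcal S$, put $\bar v=v-(y-y^0)/h$. Then $(\bar v,\phi(v))$ is a state. Outside $B$, we have $\bar v_i=v_i$ and the field is $u_i=T(v_i)$. On $B$, we have $|\phi(v_i)|\le|v_i|\le c+2$. By Lemma \ref{L2}, applied to $y$ and to $y^0$, each of $v$ and $v^0$ has at most $C_0k$ coordinates in $(-1,1)$. With $x=\bar v-v^0\in\cL$, relation (\ref{basic}) gives
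\[
0=x^\top\big(\phi(v)-\phi(v^0)\big)\ge\tau\|x_{B^c}\|^2-C_0\sqrt k\,\|x\| .
\]
By Lemma \ref{L1}(i), $\|x\|^2\le C_0k$, and so $\|\bar v-\tv\|^2\le C_0k$. The set $J=J(\bar v)\cup B$ therefore has $\langle J\rangle\le C_0k$. It supports the defect, whose norm is at most $\|\phi(v)_J\|+\|\bar v_J\|\le C_0\sqrt k$. Hence
\begin{equation}\label{close2}
\|(u-z)_J\|^2\le C_0\eta^2k .
\end{equation}

\underline{Step II. The number of label vectors.} Each $v_i$ with $i\notin B$ has a label. Put $\Delta_i=\operatorname{dist}(z_i,[u_-,u_+])$. When $\Delta_i>\kappa$, call the label \emph{natural} if it is $1$ and $z_i<u_-$, or if it is $3$ and $z_i>u_+$. Any other label requires $i\in J$ and $|u_i-z_i|\ge\Delta_i$. By (\ref{close2}), the sum of $\Delta_i^2$ over such indices is at most $C_0\eta^2k$. The number of label vectors on $B^c$ that occur in $\mathcal S$ is therefore at most
\[
3^M\exp(C_0\eta k)\prod_{i;\,\Delta_i>\kappa}\big(1+2\exp(-\Delta_i^2/\eta)\big)\le3^M\exp(C\eta k).
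\]
The last step uses (\ref{D}) and $\exp(-\Delta_i^2/\eta)\le\eta/\Delta_i^2\le C\eta/(1+\tv_i^2)$.

\underline{Step III. Roots with given labels.} Take $(y,v),(y',v')\in\mathcal S$ with the same labels on $B^c$. Let $J$ be the union of their two sets from Step I, and put $s=\phi(v)$, $s'=\phi(v')$. For $i\notin B$ we have $|T'|\ge C^{-1}$ between $v_i$ and $v_i'$. By Lemma \ref{L1},
\[
\|(s-s')_{J\setminus B}\|\le C\|(u-u')_J\|\le C\eta\|(s-s')_J\|.
\]
For $\eta$ small, this gives $\|(s-s')_J\|\le2\|(s-s')_B\|$. Using Lemma \ref{L1} again,
\[
\|\bar v-\bar v'\|\le C_0\|v_B-v_B'\|,\qquad\text{and so}\qquad\|y_B-y_B'\|\le C_0h\|v_B-v_B'\| .
\]
For given labels, $v_B$ thus determines $(y,v)$, and $y_B$ is a $C_0h$-Lipschitz function of $v_B$ on a subset of the cube $[-c-2,c+2]^B$. By Kirszbraun's theorem, this function extends to the cube with the same Lipschitz constant. By the area formula, the integral over $y_B$ of the number of preimages is the integral of the absolute Jacobian over the cube (see \citealp[2.10.43 and 3.2.3]{Fed}). This is at most $(C_0h)^{|B|}$. Summing over the label vectors proves (ii).\fin

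\subsection{Probabilistic lemmas}\label{s62}
By an affine change of parameter, we may take $\bm\Gamma=I$ and $\eb^0=\mathbf 0$. Given $(\delta_i)$, the complete cases are i.i.d., with errors independent of the design. Their design law $\mu$ has density at most $1/\pi_0$ with respect to the law of $\bm\xi$. Since $N/(n\pi_n)\to1$ in probability, it suffices to work along an arbitrary deterministic sequence $N\sim n\pi_n$. Fix $\bar\gamma<1$ with $\limsup p/N<\bar\gamma$. Then $\hc\le\bar c\equiv\bar\gamma/(\tau(1-\bar\gamma))$ for $n$ large.

We use two results on vectors $\bm\zeta$ with independent coordinates.
\begin{description}
\item[(R1)] \cite[Theorem 1.2]{RV15}: if the coordinates have densities bounded by $D$ and $\|\bb\|=1$, then $\bb^\top\bm\zeta$ has a density bounded by $\sqrt2D$.
\item[(R2)] \cite[Theorem 2.1]{RV13}: if the coordinates are centered, with variance one and sub-Gaussian norms at most $D$, then for every matrix $P$, with Frobenius norm $\|P\|_F$, we have $\PP\big[\,|\,\|P\bm\zeta\|-\|P\|_F|>t\big]\le2\exp\big(-t^2/(CD^4\|P\|^2)\big)$.
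\end{description}

\begin{lemma}\label{L5}
There are constants $\alpha,C>0$ such that the event $\Omega$ on which
\[
\XX^\top\XX\preceq CN\,I\qquad\text{and}\qquad\XX_{J^c}^\top\XX_{J^c}\succeq C^{-1}N\,I\quad\text{for all }|J|\le\alpha N
\]
has probability tending to one.
\end{lemma}

\pf{Lemma \ref{L5}} For unit $\bb$, the variable $\bb^\top\eX$ is uniformly sub-Gaussian under $\mu$. Chernoff's bound on a $1/2$-net of the sphere gives the upper bound.

Choose $\alpha\in(0,1/2)$ with $(1-\alpha)(1-2\alpha)>\bar\gamma$. We claim that $\mu(|\bb^\top\eX|\le t)\le Ct^{1-\alpha}$ for small $t$. Without an intercept this follows from (R1). With an intercept, (R1) applies if $\|(b_2,\dots,b_p)\|\ge t^\alpha$. Otherwise $|b_1|\ge3/4$, and the sub-Gaussian tail bounds the probability by $C\exp(-t^{-2\alpha}/C)$.

Suppose that the upper bound holds and that $\|\XX_{J^c}\bb\|\le t\sqrt N$ for some unit $\bb$ and some $|J|\le\alpha N$. Then a point $\bb'$ of a fixed $t$-net satisfies $|\eX_i^\top\bb'|\le Ct$ for at least $(1-2\alpha)N$ indices. This has probability at most $(3/t)^{\bar\gamma N}2^N(Ct^{1-\alpha})^{(1-2\alpha)N}$, which tends to zero for a small fixed $t$.\fin

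For $|J|\le\alpha N$, let $\widetilde\eb^J$ be the expectile estimator calculated without the cases in $J$, and let $r^J=Y-\XX\widetilde\eb^J\in\R^N$. Write $\hc^J$ and $f_n^J$ for the quantities of Section \ref{s4} calculated on this reduced sample. Choose $\bar w_i\in[\tau,1-\tau]$ with $\psi(\tr_i)-\psi(r^J_i)=\bar w_i(\tr_i-r^J_i)$, taking $\bar w_i=w_i$ whenever $w(r_i^J)=w_i$. Put $\bar A_J=\sum_{i\notin J}\bar w_i\eX_i\eX_i^\top$. Subtracting the two estimating equations gives, on $\Omega$,
\begin{equation}\label{loo}
\widetilde\eb-\widetilde\eb^J=\bar A_J^{-1}\XX_J^\top\psi(\tr_J),\qquad r^J_J=\tr_J+\XX_J\bar A_J^{-1}\XX_J^\top\psi(\tr_J).
\end{equation}
This is an exact form of the leave-out approximation of \cite{EK}. It implies, on $\Omega$,
\begin{equation}\label{loo2}
\sqrt N\,\|\widetilde\eb-\widetilde\eb^J\|+\|r^J-\tr\|\le C\|\tr_J\|,\qquad \tau\|\tr_J\|\le\|r^J_J\|\le C\|\tr_J\| .
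\end{equation}
The lower bound comes from the scalar product of the second identity in (\ref{loo}) with $\psi(\tr_J)$.

Given $\XX$ and $\varepsilon_{J^c}$, the coordinates of $r^J_J$ are independent, with densities $f(\cdot+\eX_i^\top\widetilde\eb^J)$. Taking $J=\{i\}$ in (\ref{loo2}), we obtain for all $t>0$
\begin{equation}\label{small}
\PP[\Omega,\ |\tr_i|\le t]\le Ct,\qquad\text{and by integration}\qquad\EE\Big[\ind_\Omega\sum_{i=1}^N\frac1{1+\tv_i^2}\Big]\le CNh .
\end{equation}
For a fixed set $J$, the first bound also holds for $r_i^J$, $i\notin J$, by the same argument on the reduced sample. Finally, $\widetilde\eb$ minimizes the expectile loss, so $\tau\|\tr\|^2\le\|\varepsilon\|^2$. It follows that $\EE\tr_1^2\le C$ and that $\|\widetilde\eb\|^2\le C\|\varepsilon\|^2/N$ on $\Omega$. Since $f$ is bounded, continuous and positive, and $\int(\mathbf x^\top\bb)^2d\mu\le C\|\bb\|^2$, we get $f_n\le C$ and $1/f_n=O_\PP(1)$.

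For weights $w'$, put $A(J,w')=\sum_{i\notin J}w'_i\eX_i\eX_i^\top$, and let $\vartheta_J=\operatorname{trace}A(J,w(r^J))^{-1}$. Define
\[
\zeta_J(q)=\sup_{w'}\big\|\XX_JA(J,w')^{-1}\XX_J^\top-\vartheta_JI\big\|,
\]
where $w'$ ranges over the weights in $[\tau,1-\tau]^{J^c}$ that differ from $w(r^J)$ in at most $q$ places. Neither $\vartheta_J$ nor $\zeta_J(q)$ depends on $\varepsilon_J$.

\begin{lemma}\label{L6}
Let $1\le q_n=o(N)$ be deterministic.\\
(i) $\max_{|J|\le q_n}\zeta_J(q_n)=o_\PP(1)$.\\
(ii) $\vartheta_\emptyset-\hc=o_\PP(1)$. Moreover, uniformly over the sets $J$ with $\sum_{i\in J}(1+\tr_i^2)\le q_n$,
\[
\|\XX_JA_J^{-1}\XX_J^\top-\hc I\|+\|\XX_J\bar A_J^{-1}\XX_J^\top-\hc I\|+N^{-1}\#\{i;w(r_i^J)\ne w_i\}=o_\PP(1).
\]
\end{lemma}

\pf{Lemma \ref{L6}} On $\Omega$, all the inverse matrices considered have norm at most $C/N$. Changing or deleting $j$ weights alters the inverse by a matrix of rank at most $j$, hence alters its trace by at most $Cj/N$.

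(i) Suppose that $w'$ differs from $w(r^J)$ only on a set $U$. Then $A(J,w')$ lies between the two matrices obtained by setting all weights on $U$ equal to $\tau$, or all equal to $1-\tau$. It is enough to treat these matrices, of which there are $\exp(o(N))$ as $J$ and $U$ vary. Each such matrix $A$ is a function of the cases outside $J$. Condition on these cases and suppose that $\|A^{-1}\|\le C/N$, as holds on $\Omega$.

Let $x\in\R^J$ be a unit vector. If the rows of $\XX_J$ had the law of $\bm\xi$, then (R2) would apply to $\XX_J^\top x$, apart from a possible intercept coordinate. That coordinate is at most $\sqrt{q_n}$ in absolute value. Deleting it changes both $\|A^{-1/2}\XX_J^\top x\|$ and $\|A^{-1/2}\|_F$ by $o(1)$. Passing to the law $\mu$ multiplies probabilities by at most $\pi_0^{-|J|}$. Hence, for fixed $t>0$ and large $n$, the conditional probability that
\[
\big|\,\|A^{-1/2}\XX_J^\top x\|-(\operatorname{trace}A^{-1})^{1/2}\big|>t
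\]
is at most $2\pi_0^{-q_n}\exp(-t^2N/C)$. Since $\operatorname{trace}A^{-1}\le C$, a union bound over the matrices and over a $1/4$-net of at most $9^{q_n}$ vectors $x$ proves (i).

(ii) Let $t=(q_n/N)^{1/3}$. By (\ref{loo2}) and (\ref{small}), uniformly over the sets considered,
\[
\#\{i;w(r^J_i)\ne w_i\}\le\#\{i;|\tr_i|\le t\}+Cq_n/t^2=O_\PP(Nt).
\]
Apply (i) with $N\sqrt t$ in place of $q_n$. With the remark on traces, this gives the display in (ii), but with $\vartheta_\emptyset$ instead of $\hc$.

Now take $q_n=\sqrt N$. Since $\|\tr\|^2=O_\PP(N)$, all but $O_\PP(\sqrt N)$ singletons qualify. For these, $c_i=\eX_i^\top A_{\{i\}}^{-1}\eX_i=\vartheta_\emptyset+o_\PP(1)$ uniformly. The leverages $w_i\eX_i^\top A_\emptyset^{-1}\eX_i=w_ic_i/(1+w_ic_i)$ lie in $[0,1]$ and sum to $p$. So $\vartheta_\emptyset$ satisfies the first equation in (\ref{chat}) up to $o_\PP(1)$. The derivative of the left-hand side of that equation is bounded below on bounded intervals, and $\vartheta_\emptyset\le C$ on $\Omega$. Thus $\vartheta_\emptyset-\hc=o_\PP(1)$.\fin

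Since $|\tr_i|\le|\tv_i|$ when $h\le1$, Lemma \ref{L6} and (\ref{small}) give, for all fixed $k_0\ge1$ and $\eta\in(0,1/2]$,
\begin{equation}\label{PD}
\liminf_n\PP\big[D\big(\hc,\eta,k_0(1+Nh)\big)\big]\ge1-C/k_0,
\end{equation}
where $C$ does not depend on $\eta$ or $k_0$.

\begin{lemma}\label{L7}
Let $l_-\le l_+$ be continuous functions on $[0,\infty)$. Put $M=\#\{i;l_-(\hc)<\hz_i<l_+(\hc)\}$ and $\lambda_n=f_n\,(l_+(\hc)-l_-(\hc))$. For fixed integers $j\ge1$ and $l\ge0$,
\[
\EE\big[\ind_\Omega\,M(M-1)\cdots(M-j+1)\,\lambda_n^l\big]=(Nh)^j\big(\EE[\lambda_n^{j+l}]+o(1)\big).
\]
\end{lemma}

\pf{Lemma \ref{L7}} Let $J=\{1,\dots,j\}$, let $\mathcal F$ be generated by $\XX$ and $\varepsilon_{J^c}$, and let $\mathcal A$ be the event that $M$ counts every index of $J$. By exchangeability, we must show that $\EE[\ind_{\Omega\cap\mathcal A}\lambda_n^l]=h^j(\EE\lambda_n^{j+l}+o(1))$.

By (\ref{loo2}), $\Omega\cap\mathcal A$ is contained in $\mathcal A'=\{\|r^J_J\|\le C_1h\}$ for a large constant $C_1$. Since $\PP[\mathcal A'|\mathcal F]\le Ch^j$ and $\lambda_n$ is bounded, we may discard any $\mathcal F$-measurable event whose probability tends to zero.

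On $\Omega\cap\mathcal A'$, (\ref{loo2}) gives $\|\tr_J\|+\|r^J-\tr\|\le Ch$. So for $i\notin J$, both $w_i$ and $\bar w_i$ equal $w(r^J_i)$, except on the $\mathcal F$-measurable set $U=\{i\notin J;|r^J_i|\le Ch\}$. We use (\ref{small}) and Lemma \ref{L6}(ii) for the reduced sample, together with Lemma \ref{L6}(i). They allow us to restrict to the $\mathcal F$-measurable event on which $\Omega$ holds,
\[
|U|\le N\sqrt h\qquad\text{and}\qquad\zeta_J(j+N\sqrt h)+|\vartheta_J-\hc^J|\le\nu_n,
\]
for some deterministic $\nu_n\to0$. On its intersection with $\mathcal A'$, relations (\ref{chat}), (\ref{loo}) and (\ref{loo2}) and the uniform continuity of $f$ yield
\[
\hc=\hc^J+o(1),\qquad f_n=f_n^J+o(1),\qquad \hz_J=r^J_J/h+o(1),
\]
with deterministic error bounds. Hence $\mathcal A$ lies between the two events that every $r^J_i/h$, $i\in J$, belongs to the interval $(l_-(\hc^J),l_+(\hc^J))$ shrunk or enlarged by $o(1)$. Therefore
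\[
\PP[\mathcal A|\mathcal F]=h^j\Big\{\big(l_+(\hc^J)-l_-(\hc^J)\big)^j\prod_{i\in J}f(\eX_i^\top\widetilde\eb^J)+o(1)\Big\}.
\]
The term in braces is bounded, so the restriction can be removed when we take expectations. The $\eX_i$, $i\in J$, are i.i.d.\ with law $\mu$ and independent of the reduced sample. Integrating over them gives $h^j(\EE(\lambda_n^J)^{j+l}+o(1))$, where $\lambda_n^J$ is calculated on the reduced sample. Finally, $\|\tr_J\|=O_\PP(1)$, so (\ref{loo2}) and Lemma \ref{L6}(ii) give $\lambda_n^J-\lambda_n=o_\PP(1)$.\fin

\subsection{Proofs of results in Sections \ref{s3}, \ref{s4} and \ref{s5}}\label{s63}
\pf{Theorem \ref{th1}} If $m\le0$, then $\phi$ is strictly increasing, and (\ref{root}) is the first-order condition of a strictly convex function. If $m>0$, take $p=1$, $N=2$, $X_1=1$, $X_2=x>0$ and $Y_1=hv_K$. Since $\phi$ is onto, we can choose $Y_2$ so that $\beta=0$ is a root. The derivative of the left-hand side of (\ref{root}) at $0$ is $(m-x^2\phi'(Y_2/h))/h$, which is positive for small $x$. That side tends to $\mp\infty$ as $\beta\to\pm\infty$, so there are at least three roots.\fin

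\pf{Theorem \ref{th3}} \underline{Step I. The law of $M_n$.} Apply Lemma \ref{L7} with $l_\pm=u_\pm$. If $Nh\to\infty$, expanding the square gives $\EE[\ind_\Omega(M_n-\Lambda_n)^2]=o((Nh)^2)$. If $Nh$ is bounded, so is $\Lambda_n$. Along any subsequence on which $\Lambda_n$ converges in law to some $\Lambda$, the factorial moments of $\ind_\Omega M_n$ converge to $\EE\Lambda^j$. These determine the mixed Poisson law with bounded parameter $\Lambda$. Hence $M_n$ is tight and $\PP[M_n=j]-\EE[e^{-\Lambda_n}\Lambda_n^j/j!]\to0$.

Put $e_n=1+Nh$. It remains to prove, in both regimes, that
\begin{equation}\label{goal}
\log\cN_n=M_n\log3+o_\PP(e_n).
\end{equation}
When $Nh$ is bounded, (\ref{goal}) implies $\PP[\cN_n=3^{M_n}]\to1$, because $\cN_n$ is an integer and $M_n$ is tight.

\underline{Step II. Reduction to finitely many values of $c$.} Fix a small $\kappa>0$ and put $k=e_n/\sqrt\kappa$. Let $Q$ be the number of $\hz_i$ at distance less than $5\kappa$ from $\{u_-(\hc),u_+(\hc)\}$. By Lemma \ref{L7}, $\EE[\ind_\Omega Q]\le(20\kappa\|f\|_\infty+o(1))Nh$.

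For each $c\in[0,\bar c]$, choose $\eta_c$ small enough for the lemmas of Subsection \ref{s61} that apply to $c$. If $cm<1$, require also that $(c+\eta_c)m<1$. If $cm\ge1$, require that $C\sqrt{\eta_c}\le\kappa$ for the constants in Lemmas \ref{L3} and \ref{L4}, and that $|\hc-c|\le\eta_c$ imply
\begin{equation}\label{MQ}
M^-\ge M_n-Q,\qquad M^+\le M_n+Q,\qquad M^0\le Q .
\end{equation}
This is possible because $u_\pm$ are continuous, $|\hz_i-z_i|\le|\hc-c|\,|\tv_i|$, and only indices with $|\tv_i|\le\bar c+3$ are involved. Cover $[0,\bar c]$ by finitely many intervals $(c-\eta_c/2,c+\eta_c/2)$, and apply (\ref{PD}) with the smallest of the corresponding $\eta_c/2$. We obtain that, with probability at least $1-C\sqrt\kappa-o(1)$, where $C$ does not depend on $\kappa$,
\begin{equation}\label{good}
Q\le\sqrt\kappa\,e_n,\quad\text{and some center $c$ satisfies }|\hc-c|\le\eta_c\text{ and }D(c,\eta_c,k).
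\end{equation}

\underline{Step III. The two bounds.} We work on the event (\ref{good}). If $cm<1$, then $M_n=0$, and $\cN_n=1$ by Lemma \ref{L2}. Suppose that $cm\ge1$. Lemma \ref{L3} and (\ref{MQ}) give
\[
\log\cN_n\ge M_n\log3-3\sqrt\kappa\,e_n .
\]
By Lemma \ref{L4}(i), every root has $|B(v)|\le q\equiv2\sqrt\kappa\,e_n$. If $Nh$ is bounded, then $q<1$ for small $\kappa$. In that case Lemma \ref{L4}(ii) with $B=\emptyset$ gives $\log\cN_n\le M_n\log3+3\sqrt\kappa\,e_n$.

Suppose that $Nh\to\infty$. Given $\XX$ and $Y_{B^c}$, the vector $Y_B$ has a density bounded by $\|f\|_\infty^{|B|}$. Sum the bound of Lemma \ref{L4}(ii) over $|B|\le q$ and over the at most $C_0k+1$ values of $M^+$. With $C_1=C_0\|f\|_\infty$, which does not depend on $\kappa$, we get
\begin{align*}
\EE\Big[\ind_{D(c,\eta_c,k)}\,3^{-M^+}\sum_{|B|\le q}\cN_B\Big]&\le(C_0k+1)\exp(\sqrt\kappa\,e_n)\sum_{j\le q}\frac{(C_1Nh)^j}{j!}\\
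&\le(C_0k+1)\exp\Big(\big(1+C_1+\log\tfrac1\kappa\big)\sqrt\kappa\,e_n\Big).
\end{align*}
Here we used $\sum_{j\le q}x^j/j!\le\kappa^{-q/2}\exp(\sqrt\kappa\,x)$. Apply Markov's inequality at each of the finitely many centers. Apart from an event of vanishing probability, we have on (\ref{good})
\[
\log\cN_n\le M_n\log3+\big(4+C_1+\log\tfrac1\kappa\big)\sqrt\kappa\,e_n .
\]
Letting $n\to\infty$ and then $\kappa\to0$ proves (\ref{goal}).\fin

\pf{Theorem \ref{th2}} The function $c\mapsto N^{-1}\sum_icw_i/(1+cw_i)$ is increasing and $1$-Lipschitz. It equals $p/N$ at $\hc$ and $\widehat\gamma$ at $1/m$.

(i) If $p/N\le\widehat\gamma-\nu$, then $\hc\le1/m-\nu$. Cover $[0,1/m-\nu]\cap[0,\bar c]$ as in Step II above, with centers in this set. Lemma \ref{L2} and (\ref{PD}), where $k_0$ is arbitrary, give
\begin{equation}\label{uniq}
\PP[\cN_n\ne1,\ \hc\le1/m-\nu]\to0 .
\end{equation}
(ii) If $p/N\ge\widehat\gamma+\nu$, then $\omega(\hc)\ge\omega(1/m+\nu)>0$. The claim follows from Theorem \ref{th3}(i) and $1/f_n=O_\PP(1)$.\fin

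\pf{Corollary \ref{cor}} Lemma \ref{L2} and (\ref{PD}) give $d_n^2=O_\PP(h^2e_n/N)=O_\PP(h^3)$. For the lower bound, take $\eta_c\le\nu/2$ in Step II above. If (\ref{good}) holds and $p/N\ge\widehat\gamma+\nu$, the center satisfies $c\ge1/m+\nu/2$. So $b_c-a_c$ is bounded below independently of $\kappa$. Lemma \ref{L3} and (\ref{MQ}) give $d_n^2\ge h^2(M_n-2\sqrt\kappa\,e_n)/(CN)$. We conclude from $M_n=\Lambda_n+o_\PP(Nh)$ and $1/f_n=O_\PP(1)$, taking $\kappa$ small.\fin

\pf{Theorem \ref{th4}} Put $x_i=h\hz_i$, so that $\Psi_{\hc}(x_i)=\hc\,\psi(\tr_i)=x_i-\tr_i$. The vector $\psi(\tr)$ is orthogonal to $\cL$, which contains the constant vector and $\varepsilon-\tr$. Together with (\ref{chat}), this gives
\begin{equation}\label{three}
\frac1N\sum_{i=1}^N\Psi_{\hc}'(x_i)=\frac pN,\qquad\sum_{i=1}^N\Psi_{\hc}(x_i)=0,\qquad\sum_{i=1}^N\Psi_{\hc}(x_i)\big(\varepsilon_i-x_i+\Psi_{\hc}(x_i)\big)=0 .
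\end{equation}
The vector $\Theta_n=(\hc,\widetilde\beta_1,\|(\widetilde\beta_2,\dots,\widetilde\beta_p)\|)$ is tight. Take a subsequence on which it converges in law to some $\Theta=(c,\beta,\varrho)$, and let $J=\{1,2\}$. By (\ref{loo}), (\ref{loo2}) and Lemma \ref{L6}, we have $x_J=r^J_J+o_\PP(1)$, and deleting the cases in $J$ changes $\Theta_n$ by $o_\PP(1)$. Hence $(\Theta_n,\varepsilon_1,x_1,\varepsilon_2,x_2)$ converges in law. Given $\Theta$, the two limiting pairs are independent copies of $(\varepsilon,x)$, where $x=\varepsilon-\beta+\varrho Z'$ and $Z'$ is an independent standard normal variable.

On $\Omega$ we have $|x_i|\le C|r_i^{\{i\}}|$ and $\|\widetilde\eb^{\{i\}}\|^2\le CN^{-1}\sum_{j\ne i}\varepsilon_j^2$. So $\ind_\Omega x_i$ has bounded moments of every order. Each identity in (\ref{three}) says that an average $N^{-1}\sum_iF_i$ equals a deterministic $o(1)$, where $F_i=F(\hc,\varepsilon_i,x_i)$. In each case $F$ has at most quadratic growth and is continuous off $\{x=0\}$. Squaring and using exchangeability gives $\EE[\ind_\Omega F_1F_2]\to0$. In the limit, $\EE\big[\EE[F|\Theta]^2\big]=0$. Thus almost surely, with expectations conditional on $\Theta$,
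\[
\EE\Psi_c'(x)=\gamma,\qquad\EE\Psi_c(x)=0,\qquad\EE\Psi_c(x)^2=\varrho\,\EE[Z'\Psi_c(x)]=\varrho^2\gamma .
\]
The last equality is Gaussian integration by parts.

Write $x=\varsigma(Z-t)$, with $\varsigma^2=\sigma^2+\varrho^2$. The first equation gives $c>0$, and the second gives $t=t_c$. Integrating by parts again, we find
\[
H(c)=\EE[Z\Psi_c(Z-t_c)]=\EE\Psi_c'(Z-t_c)=\gamma.
\]
The third equation becomes $\sigma^2/\varsigma^2=1-\gamma^{-1}\EE\Psi_c(Z-t_c)^2$, whose right-hand side is therefore positive. So $\Theta$ is deterministic and does not depend on the subsequence. It follows that $\hc\to H^{-1}(\gamma)$, $f_n\to f_Z(t_c)/\varsigma$ and $\Lambda_n/(Nh)\to\lambda(\gamma)$ in probability. We have $\lambda(\gamma)>0$ exactly when $cm>1$, that is, when $\gamma>\gamma_*$. Claim (i) follows from (\ref{uniq}), and claims (ii) and (iii) from Theorem \ref{th3}.\fin

\end{document}
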